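# On the number of consensus rounds needed by the decentralized primal-dual fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-consensus Decentralized Primal-Dual Fixed Point (MD-PDFP) algorithm of Tang, Liu, and Mao spends $K$ communication rounds on each consensus step, and its guarantee for general convex problems lets $K$ grow without bound. We determine the worst-case order of $K$. Let every local loss be convex and $L$-smooth, let the step size satisfy $\gamma<2/L$, and let the gossip matrix be positive semidefinite with second eigenvalue $\lambda_2$. Any fixed $K>\gamma L/(4(1-\lambda_2))$ gives convergence whenever a primal-dual solution exists. Conversely, there is an absolute constant $c_0>0$ such that, on rings of even order with $K\le c_0\gamma L/(1-\lambda_2)$, the algorithm cycles from a suitable starting point on a well-conditioned, high-dimensional Lasso problem. For a suitable polyhedral regularizer, such a cycle attracts an open set of starting points, although the same losses need only one round without the regularizer. With Chebyshev acceleration, both thresholds are replaced by their square roots.

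**Key words.** Decentralized optimization, multi-consensus, gradient tracking, Lasso, limit cycle

**MSC codes.** 65K10, 90C25, 68W15

## 1. Introduction.

Many learning tasks over a network of $n$ agents take the form
$$\min_{x\in\mathbb R^p}\ f(x)+h(Bx),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1.1}$$
where the loss $f_i$ is known only to node $i$, while the convex function $h$ and the matrix $B\in\mathbb R^{q\times p}$ are known to all nodes. Examples include the Lasso and its group, fused, and network versions.

Tang, Liu, and Mao [11] solve (1.1) by combining the primal-dual fixed point method [2, 8] with gradient tracking and $K$ rounds of gossip per consensus step. For strongly convex $f$ and $B$ of full row rank, their $K$ is the inverse spectral gap times a logarithm of the problem parameters [11, Theorem 3.4]. For general convex problems, it grows logarithmically with the iteration number [11, Theorem 3.8]. Their experiments nevertheless succeed with fixed $K$, often with $K=1$. This leads to our question: *is multi-consensus a requirement of the algorithm, or only of its analysis?*

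There is reason to expect the second answer. When $h=0$, gradient tracking converges for strongly convex losses with one round and a step size independent of the network [1, 14]. Methods such as NIDS [7] retain a network-independent step size in the presence of a regularizer. MD-PDFP is organized differently, since it feeds the tracked gradient into a proximal step, as do [3, 10, 13, 15]. The constant-step analyses of this family that we know use either many rounds or a step size of order at most $(1-\lambda_2)^2/L$. Sharper analyses of gradient tracking, such as [5, 12], concern smooth problems. We know of no lower bound showing that a common regularizer forces any dependence on the network.

We show that it does, and we find the order of the dependence. Our contributions are as follows.

- For convex local losses, a fixed $K$ of order $\gamma L/(1-\lambda_2)$ is sufficient. It does not depend on $h$, on $B$, on strong convexity, or on the iteration number.
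- This order is necessary on even rings, already for the ordinary Lasso. Thus, with one round, the worst-case step size of proximal gradient tracking is of order $(1-\lambda_2)/L$.

Cycles have been used to disprove convergence of the heavy-ball method by Lessard, Recht, and Packard [6] and by Goujaud, Taylor, and Dieuleveut [4]. From the latter we take the idea of prescribing a rotating orbit and then fitting an objective to it. The mechanism here is different: soft thresholding shifts the phase of a wave that travels around the network.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation.** Row $i$ of a matrix holds the variable of node $i$, and $\nabla F(X)$ has rows $\nabla f_i(x_i)^\top$. We write $\bar x$ for the average of the rows of $X$, and $X^\perp=X-\mathbf 1\bar x^\top$. Matrix norms and inner products are those of Frobenius. The extreme eigenvalues of $BB^\top$ are $\sigma_{\min}^2$ and $\sigma_{\max}^2$.

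## 2. The Algorithm.

### 2.1. MD-PDFP.

Let $M\in\mathbb R^{n\times n}$ represent one consensus step, and put $D=I-\lambda BB^\top$. Starting from any $X_0,V_0$ and from $G_0=\nabla F(X_0)$, the iteration is
$$\begin{aligned}
\hat V_t&=(I-\operatorname{prox}_{(\gamma/\lambda)h})\big((X_t-\gamma G_t)B^\top+V_tD\big),\\
\hat X_t&=X_t-\gamma G_t-\lambda\hat V_tB,\\
X_{t+1}&=M\hat X_t,\qquad V_{t+1}=M\hat V_t,\\
G_{t+1}&=M\big(G_t+\nabla F(X_{t+1})-\nabla F(X_t)\big),
\end{aligned}\tag{2.1}$$
where the proximity operator acts on rows. The copy of [11] available to us omits the algorithm listing, so (2.1) is reconstructed from its description. Remark 3.9 covers the other natural order of the primal and dual updates.

### 2.2. Consensus protocols.

Let $W$ be a symmetric, positive semidefinite, doubly stochastic gossip matrix with second eigenvalue $\lambda_2\in(0,1)$. The lazy Metropolis matrix used in [11] is an example. We consider $M=P_K(W)$, where
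$$P_K(w)=w^K\quad(\nu=1),\qquad\text{or}\qquad P_K(w)=\frac{1+T_K(2w/\lambda_2-1)}{1+T_K(2/\lambda_2-1)}\quad(\nu=2). \tag{2.2}$$
Here $T_K$ is the Chebyshev polynomial, so the second protocol is a nonnegative version of Chebyshev acceleration [9].

Both polynomials have all their roots in $[0,\lambda_2]$, and they satisfy $0\le P_K\le\rho:=P_K(\lambda_2)$ on that interval. Moreover,
$$1-\rho\le K^\nu(1-\lambda_2)\le\rho^{-1}-1. \tag{2.3}$$
For $\nu=1$ this follows from Bernoulli's inequality. For $\nu=2$ it follows from Markov's bound $|P_K'|\le K^2$ on $[0,1]$, and from $T_K(1+y)\ge1+K^2y$ for $y\ge0$.

### 2.3. Lasso.

The first experiment of [11] concerns
$$\min_{x\in\mathbb R^p}\ \frac1{2n}\sum_{i=1}^n\|y_i-A_ix\|^2+\lambda_N\|x\|_1, \tag{2.4}$$
with $B=I$ and $\lambda=1$. For these values of $B$ and $\lambda$, the variable $V_t$ drops out, and (2.1) becomes proximal gradient tracking:
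$$X_{t+1}=M\operatorname{prox}_{\gamma h}(X_t-\gamma G_t),\qquad G_{t+1}=M\big(G_t+\nabla F(X_{t+1})-\nabla F(X_t)\big). \tag{2.5}$$

## 3. Convergence Analysis.

We use three assumptions.

**Assumption 3.1.** The matrix $M$ is symmetric, $M\mathbf 1=\mathbf 1$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,\rho]$ with $\rho<1$.

Both protocols in (2.2) satisfy this assumption. So does any contractive symmetric averaging step, such as FastMix, when it is applied twice.

**Assumption 3.2.** Each $f_i$ is convex with an $L$-Lipschitz gradient, and $h$ is proper, closed, and convex.

This is stronger than the assumption of [11], where only the average $f$ must be convex. It holds for the quadratic, Huber, and logistic losses used there.

**Assumption 3.3.** There is a primal-dual solution, that is, a pair $(x^*,v^*)$ with
$$\gamma\nabla f(x^*)+\lambda B^\top v^*=0,\qquad v^*\in(\gamma/\lambda)\,\partial h(Bx^*).$$

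For finite-valued $h$, this says only that (1.1) has a solution. We first give the sufficient condition.

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.3 hold. Let $0<\gamma<2/L$, $0<\lambda\le1/\sigma_{\max}^2$, and*
$$\Big(1+\frac{\gamma L}2\Big)\rho^2<1. \tag{3.1}$$
*Then the iterates $(x_i(t),v_i(t))$ of all nodes converge to one primal-dual solution. For the protocols (2.2), condition (3.1) holds whenever*
$$K^\nu(1-\lambda_2)>\gamma L/4 .$$

**Corollary 3.5.** *Suppose that Assumptions 3.1–3.3 hold, $f$ is $\mu$-strongly convex, and $\sigma_{\min}>0$. Let $\gamma=1/L$, $\lambda=1/\sigma_{\max}^2$, and $\rho^2\le1/2$. With $\kappa=\max\{L/\mu,\ \sigma_{\max}^2/\sigma_{\min}^2\}$,*
$$\|X_t-\mathbf 1x^{*\top}\|^2=O\Big(\big(1-\tfrac1{20\kappa}\big)^t\Big).$$
*With the smallest such $K$, the protocols (2.2) reach accuracy $\epsilon$ in $O\big(\kappa(1-\lambda_2)^{-1/\nu}\log(1/\epsilon)\big)$ communication rounds.*

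**Remark 3.6.** If $\rho^2\le1/2$, then (3.1) allows the entire centralized range $\gamma<2/L$. With plain gossip, $K=1$ is therefore enough for the Erdős–Rényi networks of [11] with $\lambda_2\approx0.6$, and $K=2$ is enough for the one with $\lambda_2=0.81$. For convex local losses, Corollary 3.5 also removes the extra logarithmic factor from the communication complexity in [11, Theorem 3.4].

The next theorem shows that the order of $K$ in Theorem 3.4 cannot be reduced.

**Theorem 3.7.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $W$ be the lazy Metropolis matrix of a ring with an even number of nodes, and let $M$ be given by (2.2). Let $B=I$, $\lambda=1$, $0<\gamma<2/L$, and*
$$K^\nu(1-\lambda_2)\le c_0\,\gamma L. \tag{3.2}$$
*Then, in some dimension $p$, the following hold.*

*(a) There are a Lasso problem (2.4) and a starting point $X_0$ for which the iterates are periodic and no node converges.*

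*(b) There are least squares losses, a finite polyhedral convex function $h$, and a nonempty open set of starting points $X_0$ from which the iterates approach such a periodic orbit.*

*In both cases every $f_i$ is $L$-smooth and strongly convex, with condition number at most $C_0$. With the same losses and $h=0$, the algorithm converges linearly from every $X_0$ for every $K\ge1$.*

**Remark 3.8.** Theorems 3.4 and 3.7 show that the worst-case number of rounds is
$$K=\Theta\Big(\max\Big\{1,\ \Big(\frac{\gamma L}{1-\lambda_2}\Big)^{1/\nu}\Big\}\Big).$$
The lower bound concerns this algorithm, not all decentralized methods. In the construction, $p$ grows with $n$ and the nodes start from different points, as [11] permits. The constant $c_0$ is small and has not been optimized, so the theorem makes no prediction for the 50-node experiments of [11].

**Remark 3.9.** One may instead mix the dual variable first and set $X_{t+1}=M(X_t-\gamma G_t-\lambda V_{t+1}B)$. Theorem 3.7 then holds unchanged. Theorem 3.4 and Corollary 3.5 hold with $\rho$ in place of $\rho^2$ and $\gamma L/2$ in place of $\gamma L/4$. See Appendix C.

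## 4. Conclusion.

For convex local losses, MD-PDFP needs neither a growing number of rounds nor one that depends on the conditioning of the problem. The dependence on the spectral gap is unavoidable, and the regularizer causes it. We leave open the sharp constant, lower bounds in fixed dimension or from a common starting point, and whether a fixed $K$ suffices when only $f$ is convex.

## Appendix A. Proofs of Theorem 3.4 and Corollary 3.5.

Fix a primal-dual solution and put $g^*=\nabla f(x^*)$. Define
$$\tilde X_t=X_t-\mathbf 1x^{*\top},\qquad \tilde V_t=V_t-\mathbf 1v^{*\top},\qquad \tilde G_t=G_t-\mathbf 1g^{*\top},$$
$$U_t=\nabla F(X_t)-\nabla F(\mathbf 1x^{*\top}),\qquad E_t=U_t-\tilde G_t .$$
Averaging the last line of (2.1) gives $\mathbf 1^\top G_t=\mathbf 1^\top\nabla F(X_t)$, so $\mathbf 1^\top E_t=0$. Cocoercivity of the gradients gives
$$\|U_t\|^2\le L\langle\tilde X_t,U_t\rangle. \tag{A.1}$$
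Since $D\succeq0$, we may write $\|v\|_D^2=v^\top Dv$, summed over the rows for a matrix.

The first lemma is the basic estimate of [2], with an arbitrary vector in place of the gradient.

**Lemma A.1.** *For every $t$,*
$$\|\hat X_t-\mathbf 1x^{*\top}\|^2+\lambda\|\hat V_t-\mathbf 1v^{*\top}\|^2\le\|\tilde X_t-\gamma\tilde G_t\|^2+\lambda\|\tilde V_t\|^2-\lambda^2\|\tilde V_tB\|^2-\lambda\|\hat V_t-V_t\|_D^2 .$$

*Proof.* Consider one row. The dual update means that $\hat v\in(\gamma/\lambda)\partial h\big(B\hat x+D(v-\hat v)\big)$. By monotonicity of $\partial h$,
$$2\langle B(\hat x-x^*),\hat v-v^*\rangle\ge2\langle D(\hat v-v),\hat v-v^*\rangle=\|\hat v-v^*\|_D^2+\|\hat v-v\|_D^2-\|v-v^*\|_D^2 .$$
We also have $x-x^*-\gamma(g-g^*)=(\hat x-x^*)+\lambda B^\top(\hat v-v^*)$. Take squared norms, insert the inequality above, and use $\|w\|_D^2+\lambda\|B^\top w\|^2=\|w\|^2$. Summing over the rows proves the claim. ∎

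The second lemma controls the tracked gradient and the tracking error together, with no loss in the spectral gap. Put $R_t=\langle E_t,M(I-M)^\dagger E_t\rangle\ge0$.

**Lemma A.2.** *For $t\ge1$,*
$$\|E_t\|^2+\|\tilde G_t\|^2+R_t\le\|U_t\|^2+R_{t-1}.$$

*Proof.* By (2.1), $\tilde G_t=M(U_t-E_{t-1})$, and hence $E_t=ME_{t-1}+(I-M)U_t$. Work in an orthonormal eigenbasis of $M$, one column at a time. Along $\mathbf 1$ we have $e_t=0$ and $g_t=u_t$. For an eigenvalue $m\in[0,1)$,
$$e_t^2+\frac m{1-m}\big(e_t^2-e_{t-1}^2\big)=\frac{e_t^2-me_{t-1}^2}{1-m}=u_t^2-m(u_t-e_{t-1})^2\le u_t^2-g_t^2 .$$
Summing proves the claim. ∎

*Proof of Theorem 3.4.* Let $a=\min\{1,\rho^{-2}-1\}$, with $a=1$ if $\rho=0$. The consensus step preserves averages and contracts deviations by $\rho$. Therefore
$$\|\tilde X_{t+1}\|^2+a\|X_{t+1}^\perp\|^2+\lambda\|\tilde V_{t+1}\|^2+\lambda(1-\rho^2)\|\hat V_t^\perp\|^2\le\|\hat X_t-\mathbf 1x^{*\top}\|^2+\lambda\|\hat V_t-\mathbf 1v^{*\top}\|^2. \tag{A.2}$$
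The hypotheses allow us to choose $\alpha$ with $\gamma L/2<\alpha<a$. Using $\mathbf 1^\top E_t=0$, Young's inequality, Lemma A.2, and (A.1), we obtain
$$\begin{aligned}
\|\tilde X_t-\gamma\tilde G_t\|^2&=\|\tilde X_t\|^2-2\gamma\langle\tilde X_t,U_t\rangle+2\gamma\langle X_t^\perp,E_t\rangle+\gamma^2\|\tilde G_t\|^2\\
&\le\|\tilde X_t\|^2-2\gamma\langle\tilde X_t,U_t\rangle+\alpha\|X_t^\perp\|^2+\frac{\gamma^2}\alpha\big(\|E_t\|^2+\|\tilde G_t\|^2\big)\\
&\le\|\tilde X_t\|^2-\gamma\Big(2-\frac{\gamma L}\alpha\Big)\langle\tilde X_t,U_t\rangle+\alpha\|X_t^\perp\|^2+\frac{\gamma^2}\alpha(R_{t-1}-R_t).
\end{aligned}$$
Define
$$\Psi_t=\|\tilde X_t\|^2+a\|X_t^\perp\|^2+\lambda\|\tilde V_t\|^2+\frac{\gamma^2}\alpha R_{t-1}.$$
Together with Lemma A.1 and (A.2), the preceding estimate gives, for $t\ge1$,
$$\begin{aligned}
\Psi_t-\Psi_{t+1}\ge{}&\gamma\Big(2-\frac{\gamma L}\alpha\Big)\langle\tilde X_t,U_t\rangle+(a-\alpha)\|X_t^\perp\|^2\\
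&+\lambda^2\|\tilde V_tB\|^2+\lambda\|\hat V_t-V_t\|_D^2+\lambda(1-\rho^2)\|\hat V_t^\perp\|^2 .
\end{aligned}\tag{A.3}$$

All terms on the right are nonnegative. They are therefore summable, and $(X_t,V_t)$ is bounded. By (A.1) and Lemma A.2, the sequences $U_t$, $E_t$, and $\tilde G_t$ are square summable. In particular, $R_t\to0$.

Since $\hat V_t^\perp\to0$, we have $V_t^\perp\to0$ and $\hat V_t-V_{t+1}\to0$. Since $\tilde V_tB\to0$, it follows that $(\hat V_t-V_t)B\to0$. Combined with $\|\hat V_t-V_t\|_D\to0$, this gives $\hat V_t-V_t\to0$.

Any cluster point of $(X_t,V_t)$ thus has the form $(\mathbf 1x^\top,\mathbf 1v^\top)$, with $\nabla f(x)=g^*$ and $B^\top v=B^\top v^*$. Passing to the limit in the dual update gives $v=(I-\operatorname{prox}_{(\gamma/\lambda)h})(Bx+v)$. Hence $(x,v)$ is a primal-dual solution. Apply the argument above with this solution as $(x^*,v^*)$. Then $\Psi_t$ is nonincreasing and tends to zero along a subsequence, so $\Psi_t\to0$.

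Finally, (2.3) gives $\rho^{-2}-1\ge2K^\nu(1-\lambda_2)$, which proves the last assertion. ∎

*Proof of Corollary 3.5.* Here $a=1$, and we take $\alpha=3/4$. Since $R_t\le3\|E_t\|^2$, Lemma A.2 gives $R_t\le\frac34(R_{t-1}+\|U_t\|^2)$. For $\Psi_t'=\Psi_t+\frac{\gamma^2}3R_{t-1}$, inequalities (A.1) and (A.3) yield
$$\Psi_t'-\Psi_{t+1}'\ge\frac5{12L}\langle\tilde X_t,U_t\rangle+\frac14\|X_t^\perp\|^2+\frac\lambda\kappa\|\tilde V_t\|^2+\frac{\gamma^2}{12}R_{t-1}.$$
Let $\mathcal D(X)=\sum_i\big[f_i(x_i)-f_i(x^*)-\langle\nabla f_i(x^*),x_i-x^*\rangle\big]$. Convexity gives $\mathcal D(X_t)\le\langle\tilde X_t,U_t\rangle$. By strong convexity of $f$ and smoothness of $\mathcal D$,
$$\frac{\mu n}2\|\bar x_t-x^*\|^2\le\mathcal D(\mathbf 1\bar x_t^\top)\le\mathcal D(X_t)+\frac{\|U_t\|^2}{2L}+L\|X_t^\perp\|^2\le\frac32\langle\tilde X_t,U_t\rangle+L\|X_t^\perp\|^2 .$$
Consequently,
$$\frac\mu L\big(\|\tilde X_t\|^2+\|X_t^\perp\|^2\big)\le\frac3L\langle\tilde X_t,U_t\rangle+4\|X_t^\perp\|^2 .$$
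The coefficient of $R_{t-1}$ in $\Psi_t'$ is $5\gamma^2/3$, so $\Psi_t'-\Psi_{t+1}'\ge\Psi_t'/(20\kappa)$. The communication bound follows from (2.3). ∎

## Appendix B. Proof of Theorem 3.7.

Replacing $f_i$ and $h$ by $\gamma f_i$ and $\gamma h$, we may assume that $\gamma=1$ and $L<2$. We begin with the unregularized case. Results of this type are known [1, 14], and we prove the form that we need.

**Lemma B.1.** *Let Assumption 3.1 hold, let $0\prec H_i\preceq LI$, and let $HX$ have rows $(H_ix_i)^\top$. On the invariant subspace $\{\mathbf 1^\top G=\mathbf 1^\top HX\}$, the linear map*
$$X^+=M(X-G),\qquad G^+=M(G+HX^+-HX)$$
*has spectral radius less than one.*

*Proof.* Let $(X,G)$ be a complex eigenvector with eigenvalue $z$, where $|z|\ge1$, and put $U=HX$.

If $z=1$, then $G=MG$, and averaging the first equation gives $G=0$. Hence $X=\mathbf 1x^\top$ with $\sum_iH_ix=0$. Thus $X=0$, a contradiction.

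If $z\ne1$, then $G=(z-1)M(z-M)^{-1}U$ and $X=-T(M)U$, where $T(m)=m^2(z-1)/(z-m)^2$. For $m\in[0,1]$, put $m'=2m-m^2\in[m,1]$. Then $1+T(m)=z(z-m')/(z-m)^2$, and
$$|z-m'|^2=m'|z-1|^2+(1-m')(|z|^2-m')\ge m^4|z-1|^2 .$$
Thus $|1+T(m)|\ge|T(m)|$, which means $\operatorname{Re}T(m)\ge-1/2$. It follows that $\|U\|^2/L\le\operatorname{Re}\langle U,X\rangle\le\|U\|^2/2$. Hence $U=0$ and $X=G=0$, again a contradiction. ∎

Applied to the deviation from the solution, Lemma B.1 proves the last assertion of the theorem. To obtain a cycle, we first solve a scalar version of (2.5) in which the gradients are a prescribed wave. We then realize this wave by convex quadratic losses.

**Step 1. The spectrum.** Put $\delta=1-\rho$. On the vector $(e^{\mathrm ij\theta_i})_i$, where $\theta_i=2\pi i/n$, the matrix $M$ has eigenvalue $m_j=P_K(1-y_j)$ with $y_j=\sin^2(\pi j/n)$.

The location of the roots gives $P_K(1-y)=\prod_k(1-a_ky)$ with $1\le a_k\le1/y_1$. Let $A=\sum_ka_k\ge1$. Whenever all the factors are nonnegative,
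$$1-Ay\le P_K(1-y)\le e^{-Ay}.$$
In particular, $\delta\le Ay_1\le-\log(1-\delta)$. Hence, as $\delta\to0$, uniformly over $n$, $K$, and the two protocols,
$$n\to\infty,\qquad(1-m_j)/\delta\to j^2\quad\text{for each fixed }j. \tag{B.1}$$

**Step 2. A profile.** In Steps 2–5, norms and inner products are normalized averages, and inner products are conjugate linear in the second argument. Let $\mathcal L=-d^2/d\theta^2$ on the circle, and let
$$c(\theta)=e^{\mathrm i\theta}\big(3+(1-\mathrm i)\cos2\theta\big)=r(\theta)e^{\mathrm i\varphi(\theta)}.$$
This function has the frequencies $-1,1,3$, and $r\ge2$. Integration by parts gives
$$\langle\mathcal Lc,\,c/|c|\rangle=I_1+\mathrm iI_2,\qquad I_1=\operatorname{mean}(r\varphi'^2),\qquad I_2=-\operatorname{mean}(r'\varphi').$$
As functions of $y=\cos2\theta\in[-1,1]$, the modulus $r=\sqrt{(3+y)^2+y^2}$ is strictly increasing, and $\varphi-\theta=-\arctan(y/(3+y))$ is strictly decreasing. Since $r'$ has mean zero, $I_2>0$. Fix the absolute constant $b>0$ by
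$$\frac4\pi bI_2-2\|c'\|^2=2. \tag{B.2}$$

Let $\omega\in(0,1/2)$ be a small constant, to be fixed in Step 5, and put
$$N=2\Big\lceil\frac\pi{\omega\delta}\Big\rceil,\qquad\zeta=e^{2\pi\mathrm i/N},\qquad\beta=b\omega\delta,\qquad\mu=\omega^3\delta .$$
Then $(\zeta-1)/\delta\to\mathrm i\omega$. Below, the constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a term that tends to zero as $\delta\to0$ with $\omega$ fixed, uniformly in all other variables.

For $\varepsilon\in\{0,\delta\}$, let $\psi(y)=\sqrt{y^2+\varepsilon^2}$ and $\chi(y)=y-\operatorname{prox}_{\beta\psi}(y)$. The function $\chi$ is odd and continuous, and $|\chi|\le\beta$. Moreover, $\chi(y)/\beta=\operatorname{sign}y+o(1)$ uniformly for $|y|\ge\sqrt\omega$.

**Step 3. A forced linear system.** A *field* is a real function of $(i,t)\in\mathbb Z_n\times\mathbb Z_N$. For $w\in\mathbb C^n$ and a field $s$, define the wave $[w]$ and the first harmonic $s^\sharp$ by
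$$[w](i,t)=\operatorname{Re}(w_i\zeta^t),\qquad s_i^\sharp=\frac2N\sum_ts(i,t)\zeta^{-t}.$$
Among the fields that change sign under $t\mapsto t+N/2$, let $\mathcal S_0$ consist of those independent of $i$. Let $\mathcal S_1$ consist of those that also change sign under $i\mapsto i+n/2$. Both spaces are preserved by $M$, by the time shift, and by entrywise application of $\chi$.

Take $c^1=(c(\theta_i))_i$ and $c^0=\eta\sqrt n\,\mathbf 1$, where $0\le\eta\le\eta_{\max}:=2\|c''\|/\omega$. For $k=0,1$ we have $[c^k]\in\mathcal S_k$. Set
$$u^k=-\frac{(\zeta-M)^2M^{-2}}{\zeta-1}c^k-\mu c^k. \tag{B.3}$$
Here $M$ is inverted only on the frequencies $-1,0,1,3$, where $m_j\to1$.

Given $s^k\in\mathcal S_k$, consider the system
$$\begin{aligned}
x^k_{t+1}&=M(x^k_t-g^k_t-s^k_t),\\
g^k_{t+1}&=M\big(g^k_t+(\mu x^k+[u^k])_{t+1}-(\mu x^k+[u^k])_t\big).
\end{aligned}\tag{B.4}$$
Let $(z,m)$ denote a joint eigenvalue of the time shift and $M$. Define the operators $\mathcal T$ and $\mathcal R$ by their symbols
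$$\mathcal T=\frac{m(z-1)}{z-m},\qquad\mathcal R=\frac m{z-m+\mu m\mathcal T}.$$
Substitution shows that (B.4) is solved in $\mathcal S_k$ by
$$x^k=[c^k]-\mathcal Rs^k,\qquad g^k=-[(\zeta-M)M^{-1}c^k]-\mu\mathcal T\mathcal Rs^k. \tag{B.5}$$

These operators are well defined. Indeed, $|z-m|^2=(1-m)^2+m|z-1|^2$, so $|\mathcal T|\le1$. On $\mathcal S_1$ we have $|z-m|\ge\delta$. On $\mathcal S_0$ we have $|z-m|\ge|\zeta-1|\ge\omega\delta/2$ for small $\delta$. In both cases $|\mathcal R|\le2/|z-m|$. Therefore, if $|s^k|\le\beta$ entrywise,
$$\|\mathcal Rs^1\|\le2b\omega,\qquad\|\mathcal Rs^0\|\le4b. \tag{B.6}$$

**Step 4. A fixed point.** The forcing will be realizable by convex quadratics once the number
$$\Gamma=\frac1\delta\Big(\langle u^1,(x^1)^\sharp\rangle+\frac1n\langle u^0,(x^0)^\sharp\rangle\Big)$$
is real and positive. We first estimate it for arbitrary $s^k\in\mathcal S_k$ with $|s^k|\le\beta$.

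By (B.1) and (B.3),
$$\frac{u^1}\delta=\frac{\mathrm i}\omega(\mathcal L+\mathrm i\omega)^2c-\omega^3c+o(1).$$
For $j=-1,1,3$ we have $\delta\mathcal R(\zeta,m_j)=j^{-2}+O(\omega)+o(1)$. Hence
$$\frac{\langle u^1,c^1\rangle}\delta=\frac{\mathrm i\|c''\|^2}\omega-2\|c'\|^2+O(\omega)+o(1),\qquad\frac\beta\delta\mathcal R(\zeta,M)^*u^1=\mathrm ib\,\mathcal Lc+O(\omega)+o(1).$$
By (B.5), $(x^1)^\sharp=c^1-\mathcal R(\zeta,M)(s^1)^\sharp$.

For the second term of $\Gamma$, every entry of $u^0$ equals $-(\zeta-1+\mu)\eta\sqrt n$. By (B.6), every entry of $(x^0)^\sharp$ equals $\eta\sqrt n+O(1)$. This term therefore contributes $-(\mathrm i\omega+\omega^3)\eta^2+o(1)$. Since $\omega^3\eta^2=O(\omega)$, we obtain
$$\Gamma=\mathrm i\Big(\frac{\|c''\|^2}\omega-\omega\eta^2\Big)-2\|c'\|^2-\mathrm ib\Big\langle\mathcal Lc,\frac{(s^1)^\sharp}\beta\Big\rangle+O(\omega)+o(1). \tag{B.7}$$
The inner product in (B.7) is $O(1)$. Thus, for small $\omega$ and then small $\delta$, we have $\operatorname{Im}\Gamma>0$ at $\eta=0$ and $\operatorname{Im}\Gamma<0$ at $\eta=\eta_{\max}$.

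Now consider the map
$$(s^0,s^1,\eta)\longmapsto\Big(\chi(x^0-g^0),\ \chi(x^1-g^1),\ \operatorname{proj}_{[0,\eta_{\max}]}(\eta+\operatorname{Im}\Gamma)\Big).$$
It is a continuous self-map of the compact convex set defined by $s^k\in\mathcal S_k$, $|s^k|\le\beta$, and $0\le\eta\le\eta_{\max}$. By Brouwer's theorem it has a fixed point. The signs just found exclude both endpoints for $\eta$. At the fixed point, therefore,
$$s^k=\chi(x^k-g^k)\quad(k=0,1),\qquad\operatorname{Im}\Gamma=0. \tag{B.8}$$

**Step 5. Positivity.** By (B.5) and (B.6),
$$\|x^1-g^1-[c^1]\|\le4b\omega+o(1).$$
This difference exceeds $\sqrt\omega$ in absolute value on a fraction $O(\omega)+o(1)$ of the points. Since $|c|\ge2$, the fraction on which $|[c^1]|\le2\sqrt\omega$ is $O(\sqrt\omega)+o(1)$. At all remaining points, (B.8) gives $s^1/\beta=\operatorname{sign}[c^1]+o(1)$. Hence the mean of $|s^1/\beta-\operatorname{sign}[c^1]|$ is $O(\sqrt\omega)+o(1)$.

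The first harmonic of $\operatorname{sign}[c^1]$ is $\frac4\pi c/|c|+o(1)$, uniformly in $i$. It follows that
$$\Big\langle\mathcal Lc,\frac{(s^1)^\sharp}\beta\Big\rangle=\frac4\pi(I_1+\mathrm iI_2)+O(\sqrt\omega)+o(1).$$
Taking real parts in (B.7) and using (B.2) and (B.8), we find
$$\Gamma=2+O(\sqrt\omega)+o(1).$$
We now fix absolute constants $\omega$ and $\delta_0$ such that Steps 3 and 4 apply and $\Gamma\ge1$ whenever $\delta\le\delta_0$.

**Step 6. The losses.** We return to unnormalized Euclidean norms. Let $p=(n+1)N$, and define $x_i(t)\in\mathbb R^p$ to have the coordinates
$$x^1(i+l,t+\tau)\quad(l\in\mathbb Z_n,\ \tau\in\mathbb Z_N),\qquad x^0(i,t+\tau)\quad(\tau\in\mathbb Z_N).$$
Define $g_i(t)$, $s_i(t)$, and $u_i(t)$ in the same way from $g^k$, $s^k$, and $[u^k]$. Since $M$ is circulant, every coordinate satisfies (B.4).

Let $\Pi$ be the orthogonal projection onto the vectors of the form $(\operatorname{Re}(w_l\zeta^\tau))_{l,\tau}$, where $w\in\mathbb C^{n+1}$ and $l$ runs over all $n+1$ blocks. This formula identifies the range of $\Pi$ with $\mathbb C^{n+1}$, isometrically up to a constant factor. Under this identification,
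$$\Pi x_i(t)=\zeta^t\xi_i,\qquad u_i(t)=\zeta^tw_i .$$
Here $\xi_i$ consists of a cyclic shift of $(x^1)^\sharp$ and one entry of $(x^0)^\sharp$, and $w_i$ is formed likewise from $u^1$ and $u^0$. Hence, at every node,
$$w_i^*\xi_i=n\delta\Gamma>0,\qquad\|w_i\|^2\le Cn\delta^2,$$
where $C$ is absolute because $\omega$ is now fixed.

The Hermitian matrix $J_i=w_iw_i^*/(n\delta\Gamma)$ satisfies $J_i\xi_i=w_i$ and $0\preceq J_i\preceq C\delta I$. View it as a real symmetric operator on the range of $\Pi$, and put $H_i=\mu I+J_i\Pi$. Then
$$H_ix_i(t)=\mu x_i(t)+u_i(t)\quad\text{for all }t,\qquad\omega^3\delta I\preceq H_i\preceq(C+1)\delta I. \tag{B.9}$$
Define
$$f_i(x)=\tfrac12\langle x,H_ix\rangle+\langle g_i(0)-H_ix_i(0),\,x\rangle,\qquad h(x)=\beta\sum_{j=1}^p\psi(x_j).$$
Up to an additive constant, $f_i$ is a least squares loss with $A_i=H_i^{1/2}$. Its condition number is at most $C_0=(C+1)/\omega^3$.

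Take $c_0=\min\{\delta_0/2,\ 1/(C+1)\}$. By (2.3) and (3.2), $\delta\le c_0L$. Thus $\delta\le\delta_0$, and every $f_i$ is $L$-smooth.

By construction, $G_0=\nabla F(X_0)$. Equations (B.4), (B.8), and (B.9) say precisely that $(X_t,G_t)$ obeys (2.5). Finally, $x_i(t+N/2)=-x_i(t)$, and this vector is nonzero because $\xi_i\ne0$. No node converges. For $\varepsilon=0$ we have $h=\beta\|\cdot\|_1$, which proves (a).

**Step 7. An attracting cycle.** Take $\varepsilon=\delta$, so that $h$ is differentiable and strictly convex. The orbit has finitely many proximal points $\hat x_i(t)=x_i(t)-g_i(t)-s_i(t)$, and $s_i(t)=\nabla h(\hat x_i(t))$. Replace $h$ by the polyhedral function
$$\tilde h(x)=\max_{i,t}\big\{h(\hat x_i(t))+\langle s_i(t),\,x-\hat x_i(t)\rangle\big\}.$$
By strict convexity, $\tilde h$ coincides near each $\hat x_i(t)$ with the tangent plane at that point. Hence $\operatorname{prox}_{\tilde h}(y)=y-s_i(t)$ for all $y$ near $x_i(t)-g_i(t)$.

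The orbit is therefore unchanged, and small deviations from it evolve exactly by the linear map of Lemma B.1. If $X_0$ is perturbed and $G_0=\nabla F(X_0)$, the initial deviation lies in the invariant subspace of that lemma. A sufficiently small deviation thus stays small and decays geometrically. This proves (b). ∎

## Appendix C. Proof of Remark 3.9.

Along an eigenvector of $M$ with eigenvalue $m\in(0,\rho]$, the modified update is
$$x^+=m\big(\hat x+(1-m)\lambda B^\top\hat v\big),\qquad v^+=m\hat v .$$
Convexity of the squared norm and $\lambda\sigma_{\max}^2\le1$ give $\|x^+\|^2/m\le\|\hat x\|^2+m(1-m)\lambda\|\hat v\|^2$. Therefore
$$\frac{\|x^+\|^2}m+\lambda\|v^+\|^2+(1-m)\lambda\|\hat v\|^2\le\|\hat x\|^2+\lambda\|\hat v\|^2 .$$
For $m=0$ both outputs vanish, and along $\mathbf 1$ the update is unchanged. Thus (A.2) holds with $\rho$ in place of $\rho^2$, including in the definition of $a$, and the rest of Appendix A applies.

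In Appendix B, the term $s^k$ in (B.4) and (B.5) becomes $Ms^k$. This multiplies $\mathcal R$ by $m$, which lies in $[0,1]$ and tends to one on each fixed frequency. All estimates in Steps 3–5 therefore remain valid, and Step 6 is unchanged. In Step 7, $\hat V_t$ is still locally constant, so the deviations obey the same linear map. ∎
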